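# Curiosity without a Generative Model: Reducing Active Regression to Reward Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

A curious agent is meant to learn about its world by maximizing a reward that it gives to itself. We prove a guarantee of this kind for an agent that cannot choose where it samples and does not know where its actions lead. The task is to estimate a bounded function under sub-Gaussian noise, in $L^2(P)$ for a target $P$ that can be simulated, using a finite library of regions and local models. The benchmark is an oracle that chooses both the partition and the exploration policy, subject to a minimal coverage of the cells it keeps.

We construct an intrinsic reward with the following property, whatever the dynamics. Any agent that collects a constant fraction of the reward available to the oracle's policy, up to an additive regret, matches the oracle's bias-variance bound up to a constant factor, a regret term and a noise term. The noise term vanishes if outcomes are deterministic or if measurements can be repeated, and is otherwise unavoidable in general. We provide such an agent for unknown episodic MDPs whose transition laws vary little, multiplicatively, within known coarse cells. Its navigation cost is additive and does not depend on the size of the oracle's partition. The guarantees are statistical, not computational.

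## 1 Introduction

Intrinsically motivated reinforcement learning rests on a division of labor [Schmidhuber, 1991, Baranes and Oudeyer, 2009]. One module fits a predictive model and emits a reward, and an ordinary reinforcement learner maximizes that reward. The hope is that the agent then spends its time as an informed experimenter would, leaving aside both what it has understood and what is too complex to be worth the effort. This paper gives a reward for which that hope is a theorem.

**Motivation.** Maillard [2012] gave a regret analysis for a curiosity-driven sampler under two assumptions: the partition of the input space is given, and any point can be sampled at will (a *generative model*). Removing both was left open. The second matters most, since a learner that can sample anywhere has no need for a reward or a reinforcement learner.

With a generative model, adaptive partitions are treated under regularity assumptions by Castro et al. [2005] and Carpentier and Maillard [2012]. Without one, near-optimal allocations are known for finite MDPs [Tarbouriech et al., 2020, Al-Marjani et al., 2023, Gu et al., 2026] and for fixed linear or kernel models [Wagenmaker and Jamieson, 2022, Mutný et al., 2023]. The closest in spirit is the algorithm of Al-Marjani et al. [2023], which feeds changing rewards to a regret minimizer in order to meet given sampling requirements. In these works the representation is fixed in advance, and the tabular bounds have lower-order terms polynomial in the number of cells.

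Maximum-entropy exploration [Hazan et al., 2019] has guarantees but ignores the function being learned. Recent learning-progress rewards [Hou et al., 2025, Bhaskara and Wang, 2026] do not, to our knowledge, come with a comparison to the best allocation. Viteri et al. [2026] show that several standard rewards can select less informative policies.

**Contribution.** We introduce a reward called Flags Over Adaptive Levels (FOAL), of the form
$$\frac{\text{forecast error}+\text{observed error}}{\text{learned visit rate}} .$$
It uses no model of the dynamics. Let $b+V/T$ be the bias-variance bound, after $T$ rounds, of a partition and a policy chosen by an oracle (Section 2).

- Theorem 1 and Corollary 1 hold for an *arbitrary* process of visited states. They show that the model is nearly as accurate as the oracle's, up to a noise term, unless the agent has missed most of the intrinsic reward.
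- Theorem 2 treats unknown continuous-state MDPs with $A$ actions, horizon $H$, and transition laws that agree within a factor $e^{1/H}$ on each of $S$ known cells. Suppose that outcomes are deterministic, or that $O(\ln^2T)$ repeated measurements per round are allowed on average. Against every oracle that covers its cells with density at least $\gamma\le1$, the risk is then
$$O\Big(b+\frac VT\Big)+\tilde O\Big(\frac{S^2AH^2}{\gamma T}\Big).$$
- Theorem 3 shows that the term $V/T$, an additive term $A/(\gamma T)$ and the noise term are each necessary in the worst case. It also shows that exploration which ignores the outcomes can be polynomially worse.

The main obstacle is that the visit density is unknown, may be singular, and changes in response to the reward, so it cannot be estimated. We instead *calibrate* a forecast of it against the tests that the analysis uses.

**Outline.** Section 2 defines the benchmark and Section 3 lists the assumptions. Section 4 describes the algorithm and Section 5 states the guarantees. The proofs are in the appendices.

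## 2 Setting: Competing with the best partition and the best policy

Let $\mathcal X$ be a measurable space with a target probability measure $P$. An experiment at $x$ returns a Euclidean vector $Y\sim\nu(x)$ with unknown mean $\mu(x)$ and variance $\rho(x)=\mathbb E\|Y-\mu(x)\|^2$.

**Protocol.** In each of $T\ge2$ rounds the agent acts, reaches a point $X_t$, and observes $Y_t$, whose law given $X_t$ and the past is $\nu(X_t)$. It finally outputs a function $\hat f$, whose risk is
$$\mathfrak R_T=\mathbb E\int\|\hat f-\mu\|^2\,dP .$$

**Library.** We are given a finite family of *specialists* $(R_i,g_i,k_i)_{i\in I}$. Each has a region $R_i\subset\mathcal X$, a local model $g_i$ defined on $R_i$, and a price $k_i$, with $\sum_ie^{-k_i}\le1$. Regions may overlap in any way.

**Designs.** A *design* consists of a set $\mathcal P\subset I$ of specialists with disjoint regions, a probability measure $Q$ on $\mathcal X$, and numbers $\theta_i>0$ such that $Q\ge\theta_iP$ on $R_i$ for each $i\in\mathcal P$. One should think of $Q$ as the law of the point reached by some policy. With $\beta_i=\sup_{R_i}\|g_i-\mu\|$, define
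$$b=P\Big(\mathcal X\setminus\bigcup_{i\in\mathcal P}R_i\Big)+\sum_{i\in\mathcal P}P(R_i)\beta_i^2,\qquad V=\sum_{i\in\mathcal P}\frac{k_i}{\theta_i},\qquad \sigma^2=\sum_{i\in\mathcal P}P(R_i)\sup_{R_i}\rho .$$
A design may thus abandon part of the space, at the price of its mass.

**Goal.** An oracle that samples $T$ times from $Q$ gets on average at least $T\theta_iP(R_i)$ points in $R_i$. The usual estimation error in that cell is $k_i$ divided by this number. Weighting by $P(R_i)$ and summing gives $V/T$. We want a risk comparable to the smallest $b+V/T$ among the designs that a policy can realize.

**Example 1.** Let $P$ be uniform on $[0,1]^d$ and let $\mu$ take values in $[0,1]$. Take the dyadic cubes of side at least $1/T$ as regions, and the constant multiples of $1/T$ as models. For a partition $\mathcal P$ and a policy with density $q$, the benchmark is of order
$$\sum_{R\in\mathcal P}\Big(|R|\big(\sup_R\mu-\inf_R\mu\big)^2+\frac{d\ln T}{T\inf_Rq}\Big).$$
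The oracle minimizes this jointly over $\mathcal P$ and the policy. No smoothness of $\mu$ is assumed.

## 3 Assumptions

**Sampling.** The learner can draw unlabeled points from $P$, but cannot go to them or observe outcomes there. In the *plain* mode it sees one outcome per round. In the *replay* mode it may repeat the measurement independently at the point $X_t$ that it has reached. **In the replay mode we set $\sigma^2=0$ in all bounds.**

**Unknown distribution.** The functions $\mu$ and $g_i$ take values in a known convex set $\mathcal Y$ of diameter at most $1$. For each $x$ there is a positive semidefinite matrix $\Sigma(x)$ of trace at most $1$ such that
$$\ln\mathbb E\exp\langle\eta,Y-\mu(x)\rangle\le\tfrac12\eta^\top\Sigma(x)\eta\quad\text{for all }\eta .$$
In particular $\rho\le1$.

**Levels and prices.** The algorithm has one tuning parameter $v_0\in(0,1/2]$. Put $v_j=2^jv_0$, let $J$ be the first index with $v_J\ge T$, and let $\ell=\ln(6J)$. We assume $k_i\ge\ell$. This can always be arranged by adding $O(\ln\ln(T/v_0))$ to the prices.

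**Dynamics (for Proposition 2 and Theorem 2 only).** Each round is an episode of an unknown MDP on $\mathcal X$ with $A$ actions. It starts from a fixed $x_1$, moves by $x_{h+1}\sim p_h(\cdot|x_h,a_h)$, and ends with an experiment at $X_t=x_{H+1}$. For each step $h\le H$ we know a finite partition of $\mathcal X$ into *places*, with $S$ places over all steps, such that
$$p_h(\cdot|x,a)\le e^{1/H}p_h(\cdot|x',a)\quad\text{whenever }x,x'\text{ lie in the same place}.\tag{M}$$

The case $H=S=1$ is that of $A$ black-box *skills* with arbitrary unknown laws. If $\mathcal X=[0,1]^d$ and the log transition densities are $L$-Lipschitz in the current state for the sup norm, then (M) holds with $S=H\lceil LH\rceil^d$. No regularity in the next state is needed, and the places are unrelated to the library.

Throughout, $C$ denotes a universal constant that may change from line to line.

## 4 Exploration algorithm

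### 4.1 Predictions, flags and levels

Level $j$ stands for the forecast that the agent visits a point at rate about $v_j$ relative to $P$. The algorithm assigns to each $x$ a probability vector $(\alpha_j(x))_{0\le j\le J}$ over the levels. Each level $j<J$ has its own predictor and flag. Every update uses the functions as they were just before the observation $(X,Y)$.

**Predictor.** Level $j$ aggregates the specialists as in Freund et al. [1997]. The weights start at $w_i=e^{-k_i}$, and $f_j(x)$ is the $w$-weighted mean of the $g_i(x)$ with $x\in R_i$. If there is no such $i$, or if $j=J$, it is a fixed point of $\mathcal Y$. Each $w_i$ with $X\in R_i$ is multiplied by
$$\exp\Big(\tfrac16\alpha_j(X)\big(\|f_j(X)-Y\|^2-\|g_i(X)-Y\|^2\big)\Big).$$

**Surprise.** In the plain mode, $Z_j=\min\{1,\|Y-f_j(X)\|^2\}$.

In the replay mode, draw $\xi$ uniformly from $[0,1]$. If $\xi<1/T$, put $Z_j=0$. Otherwise let $\bar Y$ be the mean of $\lceil16\ln(2T)/\xi\rceil$ replays and put $Z_j=\mathbb I\{\|\bar Y-f_j(X)\|^2\ge\xi\}$. The expected number of replays is at most $1+16\ln^2(2T)$. Randomizing the effort in this way is in the spirit of Levin [1985].

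**Flag.** For $G\subset I$, write
$$K(G)=\sum_{i\in G}k_i,\qquad B(G)=\mathcal X\setminus\bigcup_{i\in G}R_i .$$
Note that $\sum_Ge^{-K(G)}=\prod_i(1+e^{-k_i})\le e$. Level $j$ keeps weights $\lambda_G$, initially $e^{-K(G)}$, and a counterweight $\lambda_*$, initially $1$. It forecasts a surprise where the flag
$$c_j(x)=\mathbb I\Big\{\sum_{G:\,x\in B(G)}\lambda_G>\lambda_*\Big\}$$
equals $1$. With $y=\alpha_j(X)(Z_j-c_j(X))$, each $\lambda_G$ with $X\in B(G)$ is multiplied by $1+y/2$, and $\lambda_*$ by $1-y/2$. Learning to predict one's own error goes back to Schmidhuber [1991]. The update is a sleeping-experts rule in the style of Blum and Mansour [2007].

**Levels.** The levels are chosen to defeat a family of tests. A test is a function with values in $[0,1]$, attached to one level and holding some wealth. *Excess tests* bet that their level is visited more often than forecast, and *deficit tests* bet the opposite.

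| Type | Levels | Function | Initial wealth |
|---|---|---|---|
| excess | $0\le j<J$ | $\mathbb I_{R_i}$, for $i\in I$ | $e^{-k_i}/J$ |
| excess | $0\le j<J$ | $c_j\mathbb I_{B(G)}$, for $G\subset I$ | $e^{-K(G)}/J$ |
| deficit | $1\le j<J$ | $\mathbb I_{R_i}\lVert f_j-g_i\rVert^2$, for $i\in I$ | $e^{-k_i}/J$ |
| deficit | $j=J$ | $1$ | $1$ |

Let $O_j(x)$ and $U_j(x)$ be the wealth-weighted sums of the excess and deficit tests of level $j$ at $x$. Take the first $j$ with $O_j(x)<U_j(x)$. It exists and is positive, because $O_J=0<U_J$ and $U_0=0$. Let $\alpha(x)$ be the unique probability vector supported on $\{j-1,j\}$ such that
$$\sum_{j'}\alpha_{j'}(x)\big(O_{j'}(x)-U_{j'}(x)\big)=0.\tag{1}$$

This is a form of defensive forecasting [Vovk et al., 2005], with the mixing of adjacent values used by Foster [1999]. Its output plays the role of a pseudo-count [Bellemare et al., 2016]. It can also be seen as an online, adversarial counterpart of multicalibrated importance weights [Gopalan et al., 2022].

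### 4.2 Flags Over Adaptive Levels (FOAL)

The tests compare the points that the agent reaches with imagined points drawn from $P$.

---

**Algorithm 1** FOAL. Repeat the following *tick* until $T$ rounds have been played.

1. Toss a fresh coin. The tick is *real* with probability $1/(1+v_J)$ and *imagined* otherwise.
2. If it is imagined, draw $X'\sim P$ and let $a_j=\alpha_j(X')v_j/v_J$. Multiply the wealth of each test $\phi$ of level $j$ by $1-a_j\phi(X')/2$ if it is an excess test, and by $1+a_j\phi(X')/4$ if it is a deficit test.
3. If it is real, the agent plays its next round $t$. Observe $X_t$, $Y_t$ and the surprises, and pay the agent
$$r_t=\sum_{j<J}\alpha_j(X_t)\,\frac{c_j(X_t)+Z_j}{v_j}\in[0,2/v_0].$$
Multiply the wealth of each test $\phi$ of level $j$ by $1+\alpha_j(X_t)\phi(X_t)/2$ if it is an excess test, and by $1-\alpha_j(X_t)\phi(X_t)/2$ if it is a deficit test. Update the predictors and flags.

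Output $\hat f=\frac1T\sum_{t\le T}\sum_{j\le J}\alpha_{t,j}f_{t,j}$, where the index $t$ marks the functions in force when round $t$ begins.

---

Let $u_{t,j}=\|f_{t,j}-\mu\|^2$, and let $s_{t,j}(x)$ be the mean of $Z_j$ given the past and $X_t=x$. For functions $\phi_{t,j}$ determined by the state of the algorithm, define
$$[\phi]_j=\mathbb E\sum_{t\le T}\alpha_{t,j}(X_t)\phi_{t,j}(X_t),\qquad \langle\phi\rangle_j=\mathbb E\sum_{t\le T}\int\alpha_{t,j}\phi_{t,j}\,dP .$$
If the forecast rates were exact, we would have $[\phi]_j=v_j\langle\phi\rangle_j$.

**Proposition 1.** *For any process $(X_t)$ and all $j<J$, $i\in I$, $G\subset I$,*
$$u/3-2/T\le s\le4u+\rho+1/T,\quad\text{with }\rho\text{ omitted in the replay mode},\tag{2}$$
$$[\mathbb I_{R_i}u]_j\le\beta_i^2[\mathbb I_{R_i}]_j+6k_i,\tag{3}$$
$$[\mathbb I_{B(G)}s]_j\le3[\mathbb I_{B(G)}c]_j+4K(G)+8,\qquad [c]_j\le3[s]_j+8 .\tag{4}$$
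*Moreover, a test $\phi$ of level $j\le J$ with initial wealth $w$ satisfies*
$$[\phi]_j\le2v_j\langle\phi\rangle_j+3\ln(6/w)\quad\text{if it is an excess test},\tag{5}$$
$$v_j\langle\phi\rangle_j\le4[\phi]_j+5\ln(6/w)\quad\text{if it is a deficit test}.\tag{6}$$

The mean reward function of round $t$ is $\bar r_t=\sum_{j<J}\alpha_{t,j}(c_{t,j}+s_{t,j})/v_j$. The reward *collected* by the agent and the reward *available* to a law $Q$ are
$$W=\mathbb E\sum_tr_t,\qquad W(Q)=\mathbb E\sum_t\int\bar r_t\,dQ .$$
Both refer to the reward functions of the actual run, so $W(Q)-W$ is an ordinary external regret.

### 4.3 An agent for unknown MDPs

FOAL can be paired with any agent. Under (M) we use the following one, which combines exponential weights over policies [Auer et al., 2002] with explicit exploration of unknown transitions [Kearns and Singh, 2002].

Let $\Pi$ be the set of maps from places to actions. A place-action pair $\omega$ is *final* if it belongs to step $H$, and *inner* otherwise. Let $n_t(\omega)$ count the visits to $\omega$ before round $t$, and let $n_t(\omega,z)$ count those followed by the place $z$. With $\Lambda=\ln(2S^2AT)$ and $n_0=2H^2\Lambda$, put for inner pairs
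$$\hat p_t(z|\omega)=\frac{n_t(\omega,z)}{n_t(\omega)}\mathbb I\{n_t(\omega,z)\ge n_0\},\qquad\delta_t(\omega)=\min\Big\{1,\frac{12Sn_0}{n_t(\omega)}\Big\},$$
where $0/0=0$. Let $\hat d_t^\pi(\omega)$ be the mass that reaches $\omega$ when $\pi$ is run under the substochastic kernel $\hat p_t$. Let $\Delta_t(\pi)=\sum_{\omega\text{ inner}}\hat d^\pi_t(\omega)\delta_t(\omega)$.

In round $t$ the agent plays, with probability $1/3$ each:

- a policy drawn in proportion to weights on $\Pi$, which are initially equal;
- a maximizer of $\hat d^\pi_t(\omega)$, for a uniformly drawn final pair $\omega$;
- a maximizer of $\Delta_t(\pi)$.

Let $\hat d_t$ be the mean of $\hat d_t^\pi$ under this draw, and let $\omega_t$ be the final pair visited. The weight of each $\pi$ is then multiplied by $\exp(\hat r_t(\pi)/(3SA))$, where
$$\hat r_t(\pi)=\frac{v_0r_t}2\cdot\frac{\hat d^\pi_t(\omega_t)}{\hat d_t(\omega_t)} .$$

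**Proposition 2.** *Assume (M) and put $\Gamma_0=S^2AH^2\ln^2(SAT/v_0)$. Let $Q$ be the law of $x_{H+1}$ under any policy, possibly randomized and history-dependent. Then*
$$W(Q)\le C\,(W+\Gamma_0/v_0).\tag{7}$$
*Moreover, for all functions $\phi_t:\mathcal X\to[0,1]$ determined before round $t$,*
$$\mathbb E\sum_t\int\phi_t\,dQ\le C\Big(SA\;\mathbb E\sum_t\phi_t(X_t)+\Gamma_0\Big).\tag{8}$$

## 5 Performance analysis of FOAL

The main theorem assumes nothing about the agent or the dynamics. The points $X_t$ may even be chosen by an adversary who sees the state of the algorithm.

**Theorem 1 (Reduction to reward maximization).** *Under the first three assumptions of Section 3, for any process $(X_t)$, any design and any $\varepsilon\in(0,1]$,*
$$W\le C\Big(T(b+\sigma^2)+\frac V\varepsilon+\varepsilon W(Q)+\frac\ell{v_0}\Big).\tag{9}$$
*If in addition $\varepsilon\theta_i>v_0$ for all $i\in\mathcal P$, then*
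$$T\,\mathfrak R_T\le C\Big(Tb+\frac V\varepsilon+\varepsilon W(Q)\Big).\tag{10}$$

By (10), a poor model forces the oracle's policy to be well rewarded. By (9), once the oracle's own costs are exceeded, no agent can collect more than a small fraction of that reward. A good reward maximizer must therefore have a good model.

**Corollary 1.** *In the setting of (10), suppose that the agent satisfies $W(Q)\le\kappa W+\Gamma/v_0$ for some $\kappa\ge1$ and $\Gamma\ge0$. Then*
$$\mathfrak R_T\le C\kappa^2\Big(b+\frac V{\varepsilon T}+\varepsilon\sigma^2+\frac{\varepsilon(\Gamma+\ell)}{v_0T}\Big).$$

An ordinary regret bound against adaptively chosen rewards is the case $\kappa=1$. Neither the design nor $\varepsilon$ is an input of the algorithm.

The proof, in Appendix B, splits the oracle's cells at each level $j$. Those with $\varepsilon\theta_i\le v_j$ are sampled often enough to be learned. The rest of the space may be far too intricate to describe cell by cell. However, it is the *complement* of the first group, so the flags locate it at a price that has already been paid. On the cells that it contains, the oracle's visit rate exceeds the forecast rate by a factor $1/\varepsilon$, which makes the oracle's reward large.

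**Theorem 2 (Unknown MDPs).** *Under all the assumptions of Section 3, run FOAL with the agent of Section 4.3. For every design whose law $Q$ is realized by a policy, and every $\varepsilon\in(0,1]$ with $\varepsilon\theta_i>v_0$ for all $i\in\mathcal P$,*
$$\mathfrak R_T\le C\Big(b+\frac V{\varepsilon T}+\varepsilon\sigma^2+\frac{\varepsilon\,\Gamma_0}{v_0T}\Big).$$
*The term $\varepsilon\sigma^2$ can be dropped when $\varepsilon\le c_0/(SA)$, for a universal constant $c_0\in(0,1]$.*

Consider the designs with all $\theta_i\ge\gamma$, for some $\gamma\le1$. With deterministic outcomes or with replays, the choice $v_0=\gamma/2$ and $\varepsilon=1$ gives the bound displayed in the introduction. With noise and no replays, the choice $v_0=c_0\gamma/(2SA)$ and the best $\varepsilon$ give
$$\mathfrak R_T\le C\Big(b+\frac VT+\min\Big\{\sqrt{\frac{\sigma^2V}T},\frac{SA\,V}T\Big\}+\frac{SA\,\Gamma_0}{\gamma T}\Big).\tag{11}$$

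The following lower bounds already hold for $A$ skills. A *world* is a choice of $\nu$ and of the laws of the skills. Parts (a), (b) and (d) allow replays.

**Theorem 3 (Lower bounds).**

*(a) Let $P$ be uniform on $[0,1]$, partitioned into intervals $R_i$ on which each skill has a known constant density. Let the integers $k_i$ satisfy $\sum_i(2/e)^{k_i}\le1$. Suppose that the minimum $V^*$ of $\sum_ik_i/q_i$ over mixture densities $q$ is finite and attained at $\theta$, and that $2T\theta_iP(R_i)\ge k_i$ for all $i$. There is a library with price $k_i$ on $R_i$ such that every learner has $\mathfrak R_T\ge V^*/(16T)$ in some noiseless world that admits a design with $b=0$ and $V=V^*$.*

*(b) Let $\gamma\in(0,1]$ and $T\ge A/\gamma$. There is a library of three specialists, of any common price $k\ge\ln3$, such that every learner has $\mathfrak R_T\ge A/(16\gamma T)$ in some noiseless world that admits a realizable design with $b=0$, $\theta_i\ge\gamma$ and $V\le2k/\gamma$.*

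*For (c) and (d), let $M\ge2$ be an integer and $\tau\in(0,1]$. Put $m=\lceil M^2/\tau\rceil$, $T=\lfloor Mm/2\rfloor$ and $A=M+1$. There are a library and known skills such that the following holds in worlds that admit a realizable design with $b=0$, $\theta_i\ge1/2$ and $V\le CM\ln T$.*

*(c) Every learner without replays has $\mathfrak R_T\ge\tau/(32M)$ in one such world with $\sigma^2\le\tau$.*

*(d) Every learner whose choice of skills ignores the outcomes has $\mathfrak R_T\ge\tau/(32M)$ in one such world that is noiseless.*

In (c), both entries of the minimum in (11) are $O(\tau\ln T/M)$, so the noise term is sharp there up to a logarithm. Theorem 2 gives $O(\tau\ln^2T/M^2)$ in the worlds of (d), and also in those of (c) once replays are allowed.

## 6 Discussion

The two assumptions of Maillard [2012] can be removed together, for the squared-error criterion of Section 2 and at the cost of a constant factor. The partition is replaced by a library, and the generative model by a reward maximizer. Theorem 3(c) gives a quantitative form of the "noisy television" problem. An agent that cannot repeat an experiment may be unable to tell noise from structure in time, whatever its reward.

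The sup norm in $\beta_i$ cannot be replaced by an $L^2(P)$ norm. To see this, let $P$ be uniform on $[0,1]$ and let skill $a\in\{0,1\}$ always yield the outcome $a$. One skill, chosen by a fair coin, samples from $P$. The other samples uniformly from $N$ hidden independent uniform points. Then $\mu$ is constant $P$-almost everywhere, but as $N\to\infty$ the data reveal nothing about the constant.

Several limitations remain. The algorithm enumerates subsets of the library and maps from places to actions, so it takes exponential time as written. Theorem 2 uses resets, and gives both the learner and the oracle one experiment per episode. We do not know the optimal dependence of its additive term on $S$ and $H$. By Corollary 1, extending the result to other dynamics, or to a single trajectory, requires only a regret bound for the agent.

## A Technical details: Calibration and navigation

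We use repeatedly that $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$.

### A.1 Proof of Proposition 1

**Surprise (2).** In the plain mode let $F=\|Y-f_j(x)\|$, so that $\mathbb EF^2=u+\rho\le2$. The upper bound follows at once. Since $F=\min(1,F)\max(1,F)$, the Cauchy-Schwarz inequality gives
$$u\le(\mathbb EF)^2\le s\,(1+\mathbb EF^2)\le3s .$$

In the replay mode, let $N$ be the number of replays and $\zeta=\sqrt N(\bar Y-\mu(x))$. Given $\xi$, the vector $\zeta$ is sub-Gaussian with matrix $\Sigma=\Sigma(x)$. For an independent standard Gaussian vector $\eta$,
$$\mathbb Ee^{\|\zeta\|^2/4}=\mathbb Ee^{\langle\eta,\zeta\rangle/\sqrt2}\le\mathbb Ee^{\eta^\top\Sigma\eta/4}=\det(\mathrm{Id}-\Sigma/2)^{-1/2}\le\sqrt2 .$$
Hence $\|\bar Y-\mu(x)\|<\sqrt\xi/2$, except with probability at most $\sqrt2e^{-N\xi/16}\le1/T$. In that case $Z_j=1$ if $1/T\le\xi\le4u/9$, and $Z_j=0$ if $\xi\ge4u$. Integrating over $\xi$ gives (2).

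**Predictor (3).** Condition on the past and on $X_t$, and evaluate all functions at $X_t$. Let $a=\alpha_j/6$. For each specialist whose region contains $X_t$, put $h_i=g_i-f_j$ and $z_i=-2a\langle h_i,f_j-\mu\rangle$. Then $|z_i|\le1/3$ and $z_i^2\le4a^2\|h_i\|^2$. The multiplier of $w_i$ is
$$\exp\big(z_i-a\|h_i\|^2+2a\langle h_i,Y_t-\mu\rangle\big).$$
Since $a\le1/6$, its conditional mean is at most
$$\exp\big(z_i-(a-2a^2)\|h_i\|^2\big)\le\exp(z_i-z_i^2)\le1+z_i .$$
The definition of $f_j$ gives $\sum_iw_iz_i=0$, so the total weight is a supermartingale. By Jensen's inequality, each final weight satisfies $\mathbb E\ln w_i\le0$. This reads
$$-k_i+\tfrac16\big[\mathbb I_{R_i}(u-\|g_i-\mu\|^2)\big]_j\le0,$$
which implies (3).

**Flags (4).** An update changes $\lambda_*+\sum_G\lambda_G$ by
$$\frac y2\Big(\sum_{G:X_t\in B(G)}\lambda_G-\lambda_*\Big).$$
If the bracket is positive, then $c_j(X_t)=1$ and $y\le0$. Otherwise $y\ge0$. So the total never increases, and every weight stays below $1+e<e^2$.

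Since $y^2\le|y|\le\alpha_j(Z_j+c_j)$, we have
$$\ln(1+y/2)\ge\alpha_j(Z_j-3c_j)/4,\qquad\ln(1-y/2)\ge\alpha_j(c_j-3Z_j)/4 .$$
Summing over the updates of $\lambda_G$ and of $\lambda_*$ respectively, and taking expectations, gives (4).

**Levels (5), (6).** The initial total wealth is at most $3+e<6$. By (1), a real tick leaves it unchanged. At an imagined tick, $\alpha(X')$ is supported on two levels whose rates are $v$ and $2v$ for some $v$. The change in total wealth is therefore
$$\sum_j\frac{\alpha_jv_j}{v_J}\Big(\frac{U_j}4-\frac{O_j}2\Big)\le\frac v{2v_J}\sum_j\alpha_j(U_j-O_j)=0 .$$
So no test ever holds more than $6$.

Fix a test $\phi$ of level $j$. Let $N_{\rm re}$ be the sum of $\alpha_j\phi(X_t)$ over real ticks, and $N_{\rm im}$ the sum of $a_j\phi(X')$ over imagined ticks. For $y\in[0,1]$ we have $\ln(1+y/2)\ge0.4y$, $\ln(1-y/2)\ge-0.7y$ and $\ln(1+y/4)\ge0.2y$. Thus an excess test and a deficit test satisfy, respectively,
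$$0.4N_{\rm re}-0.7N_{\rm im}\le\ln(6/w),\qquad0.2N_{\rm im}-0.7N_{\rm re}\le\ln(6/w).$$

By definition $\mathbb EN_{\rm re}=[\phi]_j$. Whether a tick takes place is decided by the past. Given the past, its expected contribution to $N_{\rm im}$ is
$$\frac{v_j}{1+v_J}\int\alpha_j\phi\,dP=v_j\,\mathbb P(\text{the tick is real})\int\alpha_j\phi\,dP .$$
Summing over ticks gives $\mathbb EN_{\rm im}=v_j\langle\phi\rangle_j$, and (5) and (6) follow. □

### A.2 Proof of Proposition 2

**Step 1. A finite reference model.** Choose a representative in each place, and give every state the transition laws of its representative. By (M), this changes the law of a trajectory by a factor of at most $e$ in either direction, under any policy.

In the reference model the places form a finite MDP. Call its kernel $\bar p$ and its occupancies $\bar d^\pi$. The place-action occupancy of an arbitrary policy satisfies the flow equations of $\bar p$. It is therefore the occupancy of a randomized Markov policy on places, and hence a mixture of the $\bar d^\pi$ with $\pi\in\Pi$. For a final pair $\omega$, let $\bar\phi_t(\omega)$ be the mean of $\phi_t(x_{H+1})$ after $\omega$ in the reference model. Then
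$$\mathbb E\sum_t\int\phi_t\,dQ\le e\max_{\pi\in\Pi}\mathbb E\sum_t\sum_{\omega\text{ final}}\bar d^\pi(\omega)\bar\phi_t(\omega).$$

**Step 2. Multiplicative estimates.** The $n$-th visit to an inner pair $\omega$ leads to $z$ with a conditional probability $p_n$ within a factor $e^{1/H}$ of $\bar p(z|\omega)$. For $\eta=\pm1/H$, the process
$$\exp\Big(\eta\,n_t(\omega,z)-(e^\eta-1)\sum_{n\le n_t(\omega)}p_n\Big)$$
is a supermartingale. By Markov's inequality and a union bound, there is an event $E_t$, determined before round $t$ and of probability at least $1-1/T$, on which for all $\omega$ and $z$,
$$n_t(\omega,z)\le e^{2/H}n_t(\omega)\bar p(z|\omega)+H\Lambda,\qquad n_t(\omega)\bar p(z|\omega)\le e^{2/H}\big(n_t(\omega,z)+H\Lambda\big).$$

Call a transition *known* if $n_t(\omega,z)\ge n_0$. On $E_t$, the kernels $\hat p_t$ and $\bar p$ agree within a factor $e^{3/H}$ on known transitions. The unknown transitions from $\omega$ have total $\bar p$-probability at most $\delta_t(\omega)$. Splitting trajectories at their first unknown transition gives, on $E_t$,
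$$\sum_{\omega\text{ final}}\bar d^\pi(\omega)\bar\phi_t(\omega)\le e^3\Big(\sum_{\omega\text{ final}}\hat d^\pi_t(\omega)\bar\phi_t(\omega)+\Delta_t(\pi)\Big).$$
Also on $E_t$, the conditional probability $d_t(\omega)$ that round $t$ visits $\omega$ is at least $e^{-4}\hat d_t(\omega)$.

**Step 3. Unknown transitions.** The agent's third choice ensures that, on $E_t$,
$$\max_\pi\Delta_t(\pi)\le3\sum_{\omega\text{ inner}}\hat d_t(\omega)\delta_t(\omega)\le3e^4\sum_{\omega\text{ inner}}d_t(\omega)\delta_t(\omega).$$
A pair is visited at most once per round. Hence the sum of $\delta_t(\omega)$ over all visits is at most $SA\big(1+12Sn_0(1+\ln T)\big)\le C\Gamma_0$. The complements of the events $E_t$ contribute at most a constant. Therefore
$$\mathbb E\sum_t\int\phi_t\,dQ\le C\max_{\pi\in\Pi}\mathbb E\sum_t\mathbb I_{E_t}\sum_{\omega\text{ final}}\hat d^\pi_t(\omega)\bar\phi_t(\omega)+C\Gamma_0 .\tag{12}$$

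**Step 4. Conclusion.** The agent's second choice ensures $\hat d^\pi_t\le3SA\,\hat d_t$ on final pairs. Given the past and $\omega_t=\omega$, the mean of $\phi_t(X_t)$ is at least $\bar\phi_t(\omega)/e$. Together with $\hat d_t\le e^4d_t$ and (12), this proves (8).

For (7), take $\phi_t=v_0\bar r_t/2$. On $E_t$, the conditional mean of the nonnegative variable $\hat r_t(\pi)$ is at least $e^{-5}\sum_{\omega\text{ final}}\hat d^\pi_t(\omega)\bar\phi_t(\omega)$.

We have $\hat r_t(\pi)\le3SA$. By the agent's first choice, the average of $\hat r_t$ under the normalized weights is at most $3v_0r_t/2$. Using $e^y\le1+2y$ on $[0,1]$ and comparing one weight with the total, we obtain for every $\pi$
$$\sum_t\hat r_t(\pi)\le3v_0\sum_tr_t+3SA\ln|\Pi| .$$
Since $\ln|\Pi|=S\ln A$, taking expectations and applying (12) proves (7). □

## B Main risk bounds

### B.1 Proof of Theorem 1

For $j<J$, let $G_j=\{i\in\mathcal P:\varepsilon\theta_i\le v_j\}$ and $B_j=B(G_j)$. All sums over $j$ below run over $j<J$. Because the rates are geometric and each $\alpha_t(x)$ is a probability vector,
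$$\sum_j\frac{K(G_j)}{v_j}\le\frac{2V}\varepsilon,\qquad\sum_j\frac1{v_j}\le\frac2{v_0},\qquad\sum_j\langle\mathbb I_{R_i}\rangle_j\le TP(R_i).\tag{13}$$
Define
$$\psi_t=\sum_j\alpha_{t,j}\mathbb I_{B_j}\frac{c_{t,j}+s_{t,j}}{v_j}\le\bar r_t,\qquad D=\sum_j\langle\mathbb I_{B_j}(c+s)\rangle_j,\qquad D'=\mathbb E\sum_t\psi_t(X_t).$$

**Step 1. The oracle is well paid on $B_j$.** The set $B_j$ consists of the abandoned part of the space, whose mass is at most $b$, and of the cells with $\theta_i>v_j/\varepsilon$. On these cells $P\le(\varepsilon/v_j)Q$. Since $c+s\le2$,
$$D\le2Tb+\varepsilon\,\mathbb E\sum_t\int\psi_t\,dQ\le2Tb+\varepsilon W(Q).\tag{14}$$

**Step 2. The agent is poorly paid on $B_j$.** Apply (4), and then (5) to the test $c_j\mathbb I_{B_j}$:
$$[\mathbb I_{B_j}(c+s)]_j\le4[\mathbb I_{B_j}c]_j+4K(G_j)+8\le8v_j\langle\mathbb I_{B_j}c\rangle_j+16K(G_j)+20\ell .$$
Dividing by $v_j$ and summing with (13) gives
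$$D'\le C\,(D+V/\varepsilon+\ell/v_0).\tag{15}$$

**Step 3. Well-sampled cells.** Recall that $k_i\ge\ell$ and $\beta_i\le1$. By (5) and (3),
$$[\mathbb I_{R_i}]_j\le2v_j\langle\mathbb I_{R_i}\rangle_j+6k_i,\qquad[\mathbb I_{R_i}u]_j\le2\beta_i^2v_j\langle\mathbb I_{R_i}\rangle_j+12k_i .\tag{16}$$
Let $\sigma_i^2=\sup_{R_i}\rho$, or $\sigma_i^2=0$ in the replay mode. Then (2) and (16) give
$$[\mathbb I_{R_i}s]_j\le(8\beta_i^2+2\sigma_i^2+2/T)\,v_j\langle\mathbb I_{R_i}\rangle_j+60k_i .\tag{17}$$

**Step 4. The collected reward.** By the second part of (4),
$$W=\sum_j\frac{[c+s]_j}{v_j}\le4\sum_j\frac{[s]_j}{v_j}+\frac{16}{v_0}\le4\sum_j\sum_{i\in G_j}\frac{[\mathbb I_{R_i}s]_j}{v_j}+4D'+\frac{16}{v_0}.$$
By (17) and (13), the double sum is at most $C\big(T(b+\sigma^2)+1+V/\varepsilon\big)$. Inserting (15) and (14) proves (9).

**Step 5. The risk.** Now assume $\varepsilon\theta_i>v_0$ for all $i\in\mathcal P$, so that $G_0$ is empty. By convexity,
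$$T\,\mathfrak R_T\le\langle1\rangle_J+\sum_j\langle\mathbb I_{B_j}u\rangle_j+\sum_{j\ge1}\sum_{i\in G_j}\langle\mathbb I_{R_i}u\rangle_j .$$
By (6) and $v_J\ge T$, the first term is at most $9$. By (2), the second is at most $3D+6$.

For the third, consider the deficit test $\phi=\mathbb I_{R_i}\|f_j-g_i\|^2$. On $R_i$ we have $\phi\le2u+2\beta_i^2$ and $u\le2\phi+2\beta_i^2$. The first inequality and (16) give
$$[\phi]_j\le8\beta_i^2v_j\langle\mathbb I_{R_i}\rangle_j+36k_i .$$
The second inequality and (6) then give
$$\langle\mathbb I_{R_i}u\rangle_j\le66\beta_i^2\langle\mathbb I_{R_i}\rangle_j+308k_i/v_j .$$

Finally, $\theta_iP(R_i)\le1$ and $k_i\ge1$ imply $V\ge\sum_{i\in\mathcal P}P(R_i)$. Hence $b+V\ge1$, which absorbs the additive constants. Summing with (13),
$$T\,\mathfrak R_T\le C\,(Tb+V/\varepsilon+D).\tag{18}$$
Together with (14), this proves (10). □

### B.2 Proof of Corollary 1

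Let $C_1\ge1$ be the constant in (9). Apply (9) with $1/(2C_1\kappa)$ in place of $\varepsilon$, and insert it in the hypothesis:
$$W(Q)\le\tfrac12W(Q)+C_1\kappa\big(T(b+\sigma^2)+2C_1\kappa V+\ell/v_0\big)+\Gamma/v_0 .$$
Since $W(Q)\le2T/v_0$ is finite,
$$W(Q)\le C\kappa^2\big(T(b+\sigma^2)+V+(\Gamma+\ell)/v_0\big).$$
Inserting this in (10) and using $\varepsilon\le1$ gives the claim. □

### B.3 Proof of Theorem 2

The first claim follows from (7) and Corollary 1, because $SA\,\ell\le C\Gamma_0$.

For the second, apply (8) to $\phi_t=v_0\psi_t/2$. The first inequality of (14), followed by (15), gives
$$D\le2Tb+C_2\,\varepsilon SA\,(D+V/\varepsilon+\ell/v_0)+C\varepsilon\Gamma_0/v_0$$
for a universal $C_2\ge1$. If $\varepsilon SA\le c_0=1/(2C_2)$, then $D\le C(Tb+V/\varepsilon+\varepsilon\Gamma_0/v_0)$. We conclude by (18). □

## C Lower bounds: Proof of Theorem 3

In each part we bound the average risk under a prior. If $\mu(x)$ is a fair bit given the data, then any estimate has conditional squared error at least $1/4$ at $x$.

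**(a)** The construction follows Ehrenfeucht et al. [1989]. In each $R_i$, fix $k_i$ disjoint sets of mass $1/(2T\theta_i)$. Let $\mu$ be an independent fair bit on each set, and zero elsewhere. The library lists the $2^{k_i}$ patterns on each $R_i$.

Let $q$ be the learner's mixture density, averaged over the rounds and over all randomness. A given set in $R_i$ is visited with probability at most $q_i/(2\theta_i)$. First-order optimality of $\theta$ gives $\sum_ik_iq_i/\theta_i^2\le V^*$. The average risk is therefore at least
$$\frac14\sum_i\frac{k_i}{2T\theta_i}\Big(1-\frac{q_i}{2\theta_i}\Big)\ge\frac{V^*}{16T}.$$

**(b)** Let $\mathcal X=\{0,1\}$ with $P(\{1\})=p=A/(2\gamma T)$. Let $\mu(0)=0$ and let $\mu(1)$ be a fair bit. The library lists the three possible point-value pairs. Every skill leads to $0$, except for one uniformly chosen skill that leads to $1$ with probability $\gamma p$. Playing that skill realizes the stated design.

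Couple the run with one in which no skill ever leads to $1$. There, the special skill is used $T/A$ times on average. The point $1$ is thus seen with probability at most $\gamma pT/A=1/2$, and the average risk is at least $p/8$.

**(c)** Let $\mathbb F$ be a field of characteristic two with $2m^2\le|\mathbb F|<4m^2$. The space consists of a point $x_0$ of mass $1-\tau$ and of $M$ *blocks*. Each block is a copy of $\mathbb F$ with uniform mass totalling $\tau/M$. One skill leads to $x_0$, where the outcome is $0$, and each block has a skill that samples it uniformly.

A world is given by a block $a$ and a polynomial $h$ over $\mathbb F$ of degree less than $m$, both drawn uniformly. In block $a$, the outcome at $x$ is the first bit of $h(x)$ in a fixed binary basis. In the other blocks, outcomes are fresh fair coins. Thus $\sigma^2\le\tau$.

Let $k=\max\{\ell,\ln3M\}$, which is $O(\ln T)$ for the values of $v_0$ used in Section 5. At price $k$, the library contains the constant $0$ on $\{x_0\}$ and, for each $a$, the constant $1/2$ on the union of the other blocks. At price $k+m\ln|\mathbb F|$, it contains each polynomial pattern on each block. The equal mixture of $P$ and of the skill of block $a$ is realizable. It gives a design with $b=0$, $\theta_i\ge1/2$ and
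$$V\le4k+\frac{2\tau}M\big(k+m\ln|\mathbb F|\big)\le CM\ln T .$$

Let $E$ be the event that block $a$ is visited fewer than $m$ times, always at distinct points. In an auxiliary world where all blocks give fair coins, the run is independent of $a$, and so
$$\mathbb P(E)\ge1-\frac T{Mm}-\frac{m^2}{2|\mathbb F|}\ge\frac14 .$$
The values of $h$ at any $m$ distinct points are independent and uniform. Hence each transcript in $E$ has the same probability under the prior as in the auxiliary world. Given $a$ and such a transcript, $\mu$ is a fair bit at every unvisited point of block $a$. These points have mass at least $\tau/(2M)$, so the average risk is at least $\frac14\cdot\frac\tau{2M}\cdot\frac14$.

**(d)** Use the same construction, with the coins replaced by the deterministic outcome $1/2$. Since the learner ignores outcomes when it chooses skills, the visited points are independent of $(a,h)$. So $\mathbb P(E)\ge1/4$ again, and the rest of the argument is unchanged. □
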